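# Tight Bounds for Sublinear Time Online Weighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online weighted bipartite matching with free disposal when the $n$ items and the arrivals are vectors in the unit ball and the weights are inner products. Hu, Song, Tao, Xu, Yin and Zhuo used hashing to run the greedy algorithm in sublinear time per arrival, and asked for a lower bound.

We determine what hashing can achieve for this problem. With buckets of total length $n^{1+\rho}$, where $0\le\rho\le1$, the optimal number of probes per arrival for additive error $\epsilon n$ is
$$n^{1-\Theta(\epsilon^2+\epsilon\sqrt\rho)}.$$
The lower bound is unconditional and holds for every constant competitive ratio. It allows hash functions that depend on the items arbitrarily and have unlimited complexity, a setting in which nearest neighbor search needs only one probe. The upper bound has ratio above $1/2$ and sublinear running time.

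We also give a read-only index with $n^{1-\Omega(\epsilon^2)}$ candidates per arrival that preserves the guarantee of *every* online matching algorithm. Finally, under the non-uniform Strong Exponential Time Hypothesis, no algorithm with polynomial memory has a constant ratio and amortized time $n^{1-\delta}\,\mathrm{poly}(d/\epsilon)$ in dimension $d$.

## 1 Introduction

A recommendation system with limited inventory solves an online matching problem. Items are known in advance, users arrive one at a time, and the value of a pair is the inner product of two feature vectors. Scoring all $n$ items for each user is too slow, so the system retrieves candidates from an index.

Hu, Song, Tao, Xu, Yin and Zhuo [HST+22] analyzed this approach for the greedy algorithm. Using maximum inner product search, they obtain value $\frac12\min\{(1-\epsilon)\mathsf{opt},\mathsf{opt}-\tau n\}$ in time about $dn^{1-\Theta(\epsilon\tau)}$ per arrival. They leave lower bounds open. Their method is also tied to the greedy rule, whereas the best ratio known with access to all weights is now $0.6$ [FH26]. This leads to the following question:

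> *How many items must an arrival retrieve for online matching to work, and how much of the competitive ratio survives retrieval?*

Lower bounds for search do not answer it. A matching algorithm may fail on many arrivals, and it may spend a long time studying the items first. After enough preprocessing, an approximately best item can be read from a table. But the best item for one user may be the best item for everybody, and we show that this obstacle survives any amount of preprocessing.

Our contributions are the following.

- We prove an unconditional trade-off between index size and probes that allows arbitrary data-dependent hashing. We match it with an algorithm of ratio above $1/2$.
- We show that sublinear candidate lists preserve every competitive ratio, including the optimal one, whose value is unknown.
- We reduce exact-success static search to online matching. This gives a conditional lower bound for algorithms of any kind.

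**Roadmap.** Section 2 collects the tools that we cite. Section 3 defines the problem and the index model. Section 4 gives our data structures. Section 5 proves a geometric property of random items, and Section 6 combines it with a hard arrival sequence. Section 7 treats general algorithms.

### 1.1 Our Results

Vectors have norm at most $1$, weights are $\max\{\langle u,v\rangle,0\}$, and each item keeps its heaviest assigned edge.

**Definition 1.1** (Informal version of Definition 3.2). A *bucket algorithm* stores the items in ordered lists called buckets. An arbitrary routing function tells each arrival which buckets to open and how many items to read from each. Items that had positive weight to an earlier arrival can be skipped, and used, for free. The *size* is the total length of the buckets. The *probe cost* is the number of items read per arrival.

**Theorem 1.2** (Main result, informal version of Theorems 4.1, 4.5 and 6.1). *Fix $\rho\in[0,1]$ and a sufficiently small $\epsilon>0$.*

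- *Some bucket algorithm of size $n^{1+\rho}$ and probe cost $n^{1-\Omega(\epsilon^2+\epsilon\sqrt\rho)}$ satisfies $\mathbb E[\mathsf{alg}]\ge0.5086\cdot\mathsf{opt}-\epsilon n$.*
- *There is an absolute constant $C$ such that every bucket algorithm of size $n^{1+\rho}$ and probe cost $n^{1-C(\epsilon^2+\epsilon\sqrt\rho)}$ has $\mathbb E[\mathsf{alg}]=o(n)$ on some instance with $\mathsf{opt}\ge\epsilon n$.*

For $\rho=1$, the algorithm takes $\widetilde O(\epsilon^{-1}dn^{1-\Omega(\epsilon)})$ time per arrival. The lower bound also holds for $\rho>1$, and when the index is rebuilt $n^{\epsilon^2}$ times with full knowledge of the past.

**Theorem 1.3** (Informal version of Theorem 4.1 and Corollary 4.4). *There is a read-only index of linear space that gives each arrival a candidate list in $\widetilde O(\epsilon^{-1}dn^{1-\Omega(\epsilon^2)})$ time. Every $\Gamma$-competitive algorithm, run on the listed edges only, satisfies*
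$$\mathbb E[\mathsf{alg}]\ge\Gamma\cdot\mathsf{opt}-\epsilon n.$$

In particular, one can take $\Gamma=0.6$. The time in Theorem 1.3 covers finding the candidates and computing their weights. It excludes the matching algorithm's own computation, which for [FH26] is not known to be sublinear. By the case $\rho=0$ of Theorem 1.2, the term $\epsilon^2$ is optimal for read-only indexes of any size.

**Theorem 1.4** (Informal version of Theorem 7.3). *Assume the non-uniform Strong Exponential Time Hypothesis. For constants $\Gamma,\delta>0$, no algorithm with polynomial memory achieves $\Gamma\cdot\mathsf{opt}-\epsilon n$ in amortized time $n^{1-\delta}\,\mathrm{poly}(d/\epsilon)$, even with unlimited preprocessing time.*

### 1.2 Related Work

**Online Weighted Bipartite Matching.** Free disposal was introduced in [FKM+09]. Fahrbach, Huang, Tao and Zadimoghaddam [FHTZ20] first beat the ratio $1/2$. Later improvements include [BC21] and [FH26]. These works assume that all weights are given.

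Ahmadian, Cohen and Roghani [ACR26] show that, in unweighted graphs, lists of constant length nearly preserve the optimum when arrivals are independent with known distributions. Our arrivals are adversarial. Our hard instance adapts the idea of hiding an induced matching behind a random direction, used for Ruzsa–Szemerédi graphs and streaming lower bounds [FLN+02, GKK12].

**Data Structures for Similarity Search.** The optimal hashing trade-offs for near neighbor search [ALRW17, Chr17] have the same shape as ours. The polynomial lower bounds in those papers concern data-independent schemes. The data-dependent bound of [AR16] must limit the complexity of the hash functions, since a Voronoi diagram would otherwise solve the problem. We need no such limit.

The tables in Section 4.2 use standard multi-probe hashing [Pan06, Kap15]. Theorem 1.3 is related to the spanners with $n^{2-\Omega(\epsilon^2)}$ edges of Andoni and Zhang [AZ23], which are built offline and use auxiliary vertices. Lemma 5.1 is a large-deviation relative of the anti-concentration theorem of Chakrabarti and Regev [CR12], and borrows their idea of comparing a rectangle with correlated Gaussians.

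**Conditional Lower Bounds.** Hardness of approximate search [ARW17, Rub18] rests on finding one special pair, which an additive error $\epsilon n$ allows an algorithm to ignore. Theorem 7.1 removes this slack. We then follow Williams [Wil05] and Gajulapalli, Golovnev, King and Saraogi [GGKS26], who used the non-uniform hypothesis against unlimited preprocessing.

## 2 Preliminaries

Section 2.1 recalls hyperplane hashing, Section 2.2 states Gaussian inequalities, and Section 2.3 states two known matching algorithms.

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $\widetilde O$ hides powers of $\log(n/\epsilon)$. All functions are assumed measurable.

### 2.1 Random Hyperplane Signatures

For $u,v$ in the unit ball, pad $u$ to $(u,\sqrt{1-\|u\|^2},0)$ and $v$ to $(v,0,\sqrt{1-\|v\|^2})$ [NS15]. A *$b$-bit signature* records the signs of the padded vector against $b$ independent Gaussian vectors.

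**Lemma 2.1** ([Cha02]). *The signatures of $u$ and $v$ differ in each bit independently with probability $\arccos(\langle u,v\rangle)/\pi$.*

### 2.2 Correlated Gaussians

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let
$$\mathcal A=\{x:0.9d\le\|x\|^2\le1.1d\}.$$
We use the standard bound $\Pr_{x\sim\gamma}[\,|\|x\|^2-d|>sd\,]\le2e^{-s^2d/8}$ for $s\in(0,1)$.

Let $|r|<1$ and $a\sim\gamma$. For fixed $x$, the vector $q=\sqrt{1-r^2}\,a+rx$ has density
$$L_r(q,x)=(1-r^2)^{-d/2}\exp\Big(\frac{2r\langle q,x\rangle-r^2(\|q\|^2+\|x\|^2)}{2(1-r^2)}\Big)$$
with respect to $\gamma$. For $x\in\mathcal A$ and $|r|\le1/2$, a Gaussian integral gives
$$\mathbb E_{q\sim\gamma}[L_r(q,x)^2]=(1-r^4)^{-d/2}e^{r^2\|x\|^2/(1+r^2)}\le e^{2r^2d}.\tag{1}$$

**Lemma 2.2** (Hypercontractivity and its reverse [Nel73, Bor82, MOR+06]). *Let $\gamma(Q)\ge e^{-\alpha}$ and $\gamma(W)\ge e^{-\beta}$. Draw $q$ and $x$ independently from $\gamma$ conditioned on $Q$ and on $W$, respectively. Then*
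$$\exp\Big(-\frac{r^2(\alpha+\beta)+2|r|\sqrt{\alpha\beta}}{1-r^2}\Big)\le\mathbb E[L_r(q,x)]\le\exp\big(2|r|\sqrt{\alpha\beta}\big).$$

The expectation is the correlated probability of $Q\times W$ divided by $\gamma(Q)\gamma(W)$. The lower bound is reverse small-set expansion. The upper bound is two-function hypercontractivity with exponents $1+|r|\sqrt{\beta/\alpha}$ and $1+|r|\sqrt{\alpha/\beta}$. For negative $r$, replace $W$ by $-W$.

### 2.3 Known Matching Algorithms

Both results below concern arbitrary nonnegative weights, free disposal and an oblivious adversary.

**Theorem 2.3** ([FH26, Theorem 1.1]). *There is a randomized $0.6$-competitive algorithm.*

**Theorem 2.4** ([FHTZ20, Theorem 1 and Algorithm 1]). *There is a randomized $0.5086$-competitive algorithm of the following form.*

- *Each item $u$ has a nondecreasing score function $s_u$ with $s_u(0)\le0$. Initially all these functions are equal.*
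- *On arrival $v$, the algorithm needs only the at most two items with the largest positive scores $s_u(w(u,v))$, and their weights. Ties are broken by item number.*
- *It assigns $v$, if at all, to one of these items, and changes no other item's score function.*

*If the weights are multiples of $\epsilon$ in $[0,1]$, the last step takes $O(1/\epsilon)$ time.*

The score is Equation (5) of [FHTZ20]. To restrict attention to positive scores, add two dummy items that have weight zero and win ties.

## 3 Online Weighted Bipartite Matching With an Index

We define the problem in Section 3.1 and the index model in Section 3.2.

### 3.1 The Matching Problem

**Definition 3.1** (Online matching with inner product weight). Let $w(u,v)=\max\{\langle u,v\rangle,0\}$. An algorithm supports two operations.

- **Init**$(U)$ receives a list $U$ of $n$ items in the unit ball of $\mathbb R^d$.
- **Update**$(v)$ receives an arrival in the unit ball and assigns it to at most one item.

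The $m$ arrivals are fixed in advance and unknown to the algorithm. The value $\mathsf{alg}$ is the sum, over items, of the largest weight assigned to the item. The value $\mathsf{opt}$ is the maximum weight of a matching.

Taking the positive part only expresses that an edge with negative inner product is never used.

### 3.2 Bucket Algorithms

**Definition 3.2** (Bucket algorithm). An item is *fresh* if it has weight zero to every earlier arrival. An *index* has two parts.

- A finite family of *buckets*, each an ordered list of distinct items.
- A *routing function*, which maps a time $k$ and a vector $v$ to a set of pairs $(B,s)$, where $B$ is a bucket and $s\ge1$ is an integer.

If the $k$-th arrival is $v$, each of these pairs *reveals* the first $s$ fresh items of $B$.

A *bucket algorithm* builds an index during Init. Between arrivals it may *rebuild*, replacing the index by any other. It may assign an arrival only to a revealed item or to an item that is not fresh. Its computation and memory are unlimited.

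The algorithm has *size* $S$ and *probe cost* $t$ if every index it builds satisfies $\mathbb E[\sum_B|B|]\le S$, and $\mathbb E[\sum_{(B,s)}s]\le t$ for each $(k,v)$. These expectations are over the coins of that build, given everything earlier.

The routing function is not charged to the size. The model includes the following two designs.

- **Read-only retrieval.** Any procedure that turns $v$ into a candidate list without consulting the current matching is a routing function to singleton buckets. It has size $n$, however large its own tables are. This covers lookup tables, learned indexes and graph searches with a fixed budget.
- **Hashing with updates.** Fix the hash functions at Init, and scan each opened bucket until a near item appears. Take $s$ to be one plus the number of far items initially in the bucket. Deleting or rehashing a matched item is free. This covers the algorithm of [HST+22] when its hash functions are fixed.

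The essential restriction is that, between rebuilds, routing does not depend on earlier arrivals. Without it, unlimited computation would make one probe sufficient.

## 4 Data Structures

Section 4.1 gives the read-only index. Section 4.2 uses buckets to obtain the rest of the trade-off.

### 4.1 Candidate Lists for Every Algorithm

**Theorem 4.1.** *For every $\epsilon\in(0,1)$, there is a read-only data structure of $O(nd)$ space with the following operations.*

- **Init**$(U)$ *takes $O(nd\log n)$ time.*
- **List**$(v)$ *returns $\widetilde O(\epsilon^{-1}n^{1-\epsilon^2/252})$ items in expectation, with their weights, in expected time $\widetilde O(\epsilon^{-1}dn^{1-\epsilon^2/252})$.*

*For every arrival sequence, the maximum weight of a matching of listed edges is at least $\mathsf{opt}-\epsilon\min\{n,m\}$ in expectation.*

Let $\epsilon_0=\epsilon/6$, $b=\lceil\frac12\log_2n\rceil$ and $K=\lceil(2/\epsilon_0)\log(1/\epsilon_0)\rceil$. Init partitions the items by their $b$-bit signatures into at most $2\sqrt n$ *classes*.

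If the signatures of an arrival $v$ and a class $X$ differ in $h$ bits, let $e(v,X)=\cos(\pi h/b)$. We say that $v$ *misjudges* $u\in X$ if $|\langle u,v\rangle-e(v,X)|>\epsilon_0$. By Lemma 2.1 and Hoeffding's inequality, a fixed pair is misjudged with probability at most
$$2e^{-2b\epsilon_0^2/\pi^2}\le p:=2n^{-\epsilon_0^2/7}.$$

If $p>\epsilon_0$, List returns all $n\le pn/\epsilon_0$ items, and the theorem holds. Otherwise List$(v)$ treats each class $X$ as follows.

1. Draw $K$ independent uniform test items from $X$.
2. If $v$ misjudges a test item, list all of $X$.
3. Otherwise, list $K$ new independent uniform items from $X$.

The next two lemmas prove Theorem 4.1.

**Lemma 4.2.** *List examines $O(K\sqrt n+Kpn)$ items in expectation.*

*Proof.* A class $X$ with $\mu$ misjudged items is listed in full with probability at most $K\mu/|X|$. It therefore costs at most $2K+K\mu$ items in expectation. The expected sum of $\mu$ over all classes is at most $pn$. ∎

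**Lemma 4.3.** *For every fixed matching $M$, the listed edges contain a matching of expected weight at least $w(M)-6\epsilon_0|M|$.*

*Proof.* We reassign each pair $(u,v)\in M$ inside the class $X$ of $u$. Call the pair *full* if $v$ executes Step 2 on $X$, and *sampled* otherwise.

Discard a sampled pair if $v$ misjudges $u$. Also discard it if $v$ misjudges at least an $\epsilon_0/2$ fraction of $X$. A given pair is discarded for the first reason with probability at most $p\le\epsilon_0$. It is discarded for the second with probability at most $(1-\epsilon_0/2)^K\le\epsilon_0$.

Condition on the signatures and the tests. Order the $s\le|X|$ remaining pairs of $X$ with the full pairs first. Full pairs keep their own items. Discard a sampled pair in position $j$ if $j-1>(1-\epsilon_0)|X|$. This removes at most $\epsilon_0s$ pairs.

Process the other sampled pairs in order. When we reach $(u,v)$, at least an $\epsilon_0/2$ fraction of $X$ is both unoccupied and not misjudged by $v$. The samples of Step 3 are independent of the previous choices, so one of them is such an item $u'$ with probability at least $1-\epsilon_0$. In that case match $v$ to $u'$. Neither $u$ nor $u'$ is misjudged, so $w(u',v)\ge w(u,v)-2\epsilon_0$.

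In expectation we lose at most $4\epsilon_0|M|$ pairs, each of weight at most $1$. Every other pair loses at most $2\epsilon_0$. ∎

**Corollary 4.4.** *Give unlisted edges weight zero and run any $\Gamma$-competitive algorithm. Then $\mathbb E[\mathsf{alg}]\ge\Gamma\cdot\mathsf{opt}-\epsilon\min\{n,m\}$. In particular, this holds with $\Gamma=0.6$.*

*Proof.* The lists are independent of the algorithm's coins. Condition on the lists and apply its guarantee, then use Theorems 4.1 and 2.3. ∎

### 4.2 Faster Matching With Buckets

**Theorem 4.5.** *Let $\epsilon\in(0,1)$, $\rho\in[0,1]$ and $t=\epsilon^{-1}n^{1-(\epsilon^2+\epsilon\sqrt\rho)/196}$. There is a bucket algorithm with no rebuilds, size $\widetilde O(\epsilon^{-1}n^{1+\rho/2})$ and probe cost $\widetilde O(t)$ such that:*

- **Init** *takes $\widetilde O(\epsilon^{-1}dn^{1+\rho/2})$ time.*
- **Update** *takes $\widetilde O(dt)$ expected time.*
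- $\mathbb E[\mathsf{alg}]\ge0.5086\cdot\mathsf{opt}-\epsilon\min\{n,m\}$.

Set
$$\epsilon_0=\epsilon/2,\quad\kappa=\epsilon_0/7,\quad\xi=\sqrt\rho/4,\quad b=\lceil\log_2n\rceil,\quad h=\lfloor(\tfrac12-\kappa-\xi)b\rfloor,$$
$$p_1=\Pr[\mathrm{Bin}(b,\tfrac12-\kappa)\le h],\qquad p_2=\Pr[\mathrm{Bin}(b,\tfrac12)\le h].$$

A *level* is a multiple $\sigma\in(0,1]$ of $\epsilon_0$. For each level, build $T=\lceil\log(1/\epsilon_0)/p_1\rceil$ independent tables. A table groups the items into buckets by the $b$-bit signature of $(u,1)/\sqrt2$. Each bucket is a search tree sorted by decreasing score $s_u(\sigma)$ from Theorem 2.4, with ties broken by item number.

An arrival $v$ opens the buckets within Hamming distance $h$ of the signature of $(v,-\sigma)/\sqrt2$. At level $\sigma$, call $u$ *far* if $\langle u,v\rangle<\sigma$. Scan each opened bucket until two items that are not far have been found, or the bucket ends. Lemma 4.7 shows that these items suffice for a step of Theorem 2.4. After that step, reposition the at most two items whose scores changed.

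**Lemma 4.6.** *This is a bucket algorithm with the size, probe cost and running times in Theorem 4.5.*

*Proof.* For $j\le h$, the likelihood ratio of the two binomial distributions satisfies
$$(1-2\kappa)^j(1+2\kappa)^{b-j}\ge(1-4\kappa^2)^{b/2}\Big(\frac{1+2\kappa}{1-2\kappa}\Big)^{(\kappa+\xi)b}\ge e^{b(\kappa^2+4\kappa\xi)},$$
where the first step uses $j\le(\frac12-\kappa-\xi)b$, and the second uses $\frac12\log(1-4\kappa^2)\ge-3\kappa^2$ and $\log\frac{1+2\kappa}{1-2\kappa}\ge4\kappa$. Hence $p_2/p_1\le n^{-(\epsilon^2+\epsilon\sqrt\rho)/196}$.

The standard binomial estimate gives $p_1\ge e^{-b\,\mathrm{KL}(h/b\,\|\,1/2-\kappa)}/(b+1)$. This divergence is at most $(\xi+1/b)^2/(1/4-\kappa^2)$, so $T=\widetilde O(n^{\rho/2})$. This bounds the size and the time of Init.

In one table, an arrival opens at most $2^bp_2\le2np_2$ buckets. By Lemma 2.1, each far item lies in one of them with probability at most $p_2$. Over all levels and tables, the expected number of opened buckets and far items in them is therefore $O(\epsilon^{-1}Tnp_2)=\widetilde O(t)$. Signatures and repositioning take $\widetilde O(\epsilon^{-1}dT)$ time, which is also $\widetilde O(dt)$.

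Fresh items still have their initial scores, so their relative order is fixed. Definition 3.2 thus holds with $s$ equal to two plus the number of far items in the bucket. ∎

**Lemma 4.7.** *The scans suffice to run Theorem 2.4 on weights $\widetilde w\le w$ that depend only on the tables and satisfy $\mathbb E[\widetilde w(u,v)]\ge w(u,v)-3\epsilon_0$.*

*Proof.* Let $\widetilde w(u,v)$ be the largest level at which $u$ is in an opened bucket and is not far, or zero if there is none. Then $\widetilde w\le w$.

If $\langle u,v\rangle\ge\sigma+\epsilon_0$, the signatures at level $\sigma$ differ in each bit with probability at most $\frac12-\frac{\epsilon_0}{2\pi}\le\frac12-\kappa$. So $\widetilde w(u,v)\ge\sigma$ with probability at least $1-(1-p_1)^T\ge1-\epsilon_0$. Taking the largest such level proves the bound on the expectation. If there is no such level, then $w(u,v)<2\epsilon_0$ and the bound is trivial.

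Let $u$ have one of the two largest positive scores under $\widetilde w$, and put $\sigma=\widetilde w(u,v)$. Consider an opened bucket of level $\sigma$ that contains $u$. An item $u'$ that precedes $u$ and is not far has $\widetilde w(u',v)\ge\sigma$. Since $s_{u'}$ is nondecreasing, $u'$ also precedes $u$ in the overall ranking. There is at most one such item, so the scan finds $u$ at level $\sigma$.

No item is found at a level above its weight $\widetilde w$. Ranking the found items by their scores at the largest level where they were found therefore gives the correct top two and their weights. ∎

Conditioning on the tables gives $\mathbb E[\mathsf{alg}]\ge0.5086(\mathsf{opt}-3\epsilon_0\min\{n,m\})$. This completes the proof of Theorem 4.5.

## 5 Geometry of Random Items

A bucket helps when an arrival can skip a long run of its items for free. We show that, for Gaussian items, very few directions have nonnegative inner product with every item of a long run. This holds however the run is chosen.

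We start with a statement about continuous sets. Its proof is in Appendix A.

**Lemma 5.1.** *Let $d\ge200$ and $\alpha,\beta>0$ with $\alpha+\beta\le d/100$. Let $Q,W\subseteq\mathcal A$ satisfy $\gamma(Q)\ge e^{-\alpha}$ and $\gamma(W)\ge e^{-\beta}$. For independent $q,x\sim\gamma$,*
$$\Pr[\langle q,x\rangle<0\mid q\in Q,\ x\in W]\ge\theta:=\exp(-24-2400\alpha\beta/d).$$

**Lemma 5.2.** *Let $n$ be large, $d\ge10^4\log n$, $\beta=5\log n$ and $\alpha>0$ with $\alpha+\beta\le d/100$. Put $\Lambda=2\lceil\alpha/\theta\rceil$. There are $x_1,\dots,x_n\in\mathcal A$ such that:*

1. *$|\langle x_i,x_j\rangle|\le d/8$ for all $i\ne j$.*
2. *Every set $P\subseteq[n]$ of size $\Lambda$ satisfies*
$$\gamma\{q\in\mathcal A:\langle q,x_j\rangle\ge0\text{ for all }j\in P\}\le e^{-\alpha}.$$

*Proof.* Draw the points independently from $\gamma$. They lie in $\mathcal A$ and satisfy Part 1, except with probability $2ne^{-d/800}+2n^2e^{-d/141}=o(1)$.

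For Part 2, fix $P$ and expose its points one at a time. Let $Q_0=\mathcal A$, and let $Q_j$ be the part of $Q_{j-1}$ that has nonnegative inner product with the $j$-th point. Call step $j$ *weak* if
$$\gamma(Q_{j-1})\ge e^{-\alpha}\quad\text{and}\quad\gamma(Q_j)>(1-\theta)\gamma(Q_{j-1}).$$

Condition on the earlier points and suppose $\gamma(Q_{j-1})\ge e^{-\alpha}$. Let $W$ be the set of points of $\mathcal A$ that would make step $j$ weak. Less than a $\theta$ fraction of $Q_{j-1}\times W$ has negative inner product, so Lemma 5.1 forces $\gamma(W)<n^{-5}$. Each step is therefore weak with conditional probability at most $n^{-5}+2e^{-d/800}\le2n^{-5}$.

If $\gamma(Q_\Lambda)>e^{-\alpha}$, every step that is not weak multiplies the measure by at most $e^{-\theta}$. There are then fewer than $\alpha/\theta\le\Lambda/2$ such steps, so at least $\Lambda/2$ steps are weak. A union bound over $P$ and over the positions of the weak steps bounds the probability that Part 2 fails by
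$$n^\Lambda\,2^\Lambda\,(2n^{-5})^{\Lambda/2}=(8/n^3)^{\Lambda/2}=o(1).\qquad∎$$

## 6 Combination

This section proves the unconditional lower bound. Section 6.1 builds the instance, Section 6.2 limits what the buckets reveal, and Section 6.3 finishes the proof.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon>0$ and $\rho\ge0$ with $C(\epsilon^2+\epsilon\sqrt\rho)\le1$, and let $n$ be sufficiently large. There are $n$ items in dimension $O((1+\sqrt\rho/\epsilon)\log n)$ such that, for every bucket algorithm with*

- *size $n^{1+\rho}$,*
- *probe cost $t\le n^{1-C(\epsilon^2+\epsilon\sqrt\rho)}$, and*
- *at most $n^{\epsilon^2}$ rebuilds,*

*some sequence of $\lfloor n/2\rfloor$ arrivals has $\mathsf{opt}\ge\epsilon n$ and $\mathbb E[\mathsf{alg}]\le n^{1-\epsilon^2}$.*

In particular, no such algorithm guarantees $\Gamma\cdot\mathsf{opt}-\Gamma\epsilon n/2$ for any constant $\Gamma>0$.

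### 6.1 The Hard Instance

Each arrival will be a hidden center plus a small multiple of one private item. Its other neighbors lie in a small hub determined by the center. A large matching must use the private items, but the routing function cannot tell them from the hub.

**Parameters.** Set
$$\eta=64\epsilon,\quad\Delta=\eta^2+\eta\sqrt\rho,\quad d=\lceil10^4(1+\sqrt\rho/\eta)\log n\rceil,\quad\alpha=\rho\log n+4\eta^2d,\quad\beta=5\log n.$$
For large $C$ we have $\Delta\le10^{-3}$. Since $\rho\log n\le\eta\sqrt\rho\,d/10^4$, it follows that
$$\alpha+\beta\le d/100,\qquad\alpha\beta/d\le20\Delta\log n,\qquad10^4\eta^2\log n\le\eta^2d\le2\cdot10^4\Delta\log n.$$

Take $x_1,\dots,x_n$ and $\Lambda$ from Lemma 5.2. For large $n$, both $\Lambda$ and $e^{4\eta^2d}$ are $n^{O(\Delta)}$, with an absolute constant in the exponent. We can therefore choose $C$ so that
$$\Lambda t\le ne^{-4\eta^2d}=e^{-\alpha}n^{1+\rho}.\tag{2}$$

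**Vectors.** Item $j$ is $u_j=(x_j/(2\sqrt d),\,1/\sqrt2)$. For $q\in\mathcal A$ let $v(q)=(q/(2\sqrt d),\,-\sqrt2\eta/8)$, and for $q\notin\mathcal A$ let $v(q)=0$. All these vectors lie in the unit ball, and for $q\in\mathcal A$,
$$\langle u_j,v(q)\rangle=\frac{\langle q,x_j\rangle-\eta d/2}{4d}.\tag{3}$$

**Arrivals.** Let $m=\lfloor n/2\rfloor$, and let $i_1,\dots,i_m$ be uniformly random distinct elements of $[n]$. Split time into phases of $\ell=\lceil n^{1-2\eta^2}\rceil$ arrivals, the last possibly shorter. Each phase has an independent center $a\sim\gamma$. The $k$-th arrival is $v(q_k)$, where
$$q_k=\sqrt{1-\eta^2}\,a+\eta x_{i_k}$$
and $a$ is the center of its phase. The *hub* $H$ is the set of $j$ with $|\langle a,x_j\rangle|>\eta d/8$ for some center $a$.

**Lemma 6.2.** *The instance has the following properties.*

1. *$\mathbb E[|H|]\le2n^{1-\eta^2}$.*
2. *An item $j\notin H$ has weight zero to every arrival $k$ with $i_k\ne j$.*
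3. *With probability $1-o(1)$, $\mathsf{opt}\ge\epsilon n$.*

*Proof.* One center puts a given item in $H$ with probability at most $2e^{-\eta^2d/141}\le2n^{-70\eta^2}$. There are at most $n^{2\eta^2}$ centers. This gives Part 1.

For Part 2, we have $\langle q_k,x_j\rangle\le\eta d/8+\eta d/8$ by the definition of $H$ and Part 1 of Lemma 5.2. Now apply (3).

For Part 3, with probability $1-o(1)$ we have $|H|\le n/8$ and $0.95d\le\|a\|^2\le1.05d$ for every center. On this event, if $i_k\notin H$, expanding $\|q_k\|^2$ shows that $q_k\in\mathcal A$. Moreover,
$$\langle q_k,x_{i_k}\rangle\ge0.9\eta d-\eta d/8\ge3\eta d/4.$$
By (3), this edge has weight at least $\eta/16$. There are at least $n/4$ such edges, and they are disjoint. Hence $\mathsf{opt}\ge\eta n/64=\epsilon n$. ∎

### 6.2 What the Buckets Reveal

Call arrival $k$ *successful* if $q_k\in\mathcal A$, $i_k\notin H$, item $i_k$ is revealed to it, and there has been no rebuild since the first arrival of its phase.

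**Lemma 6.3.** *Each arrival is successful with probability at most $4n^{-\eta^2}$.*

*Proof.* Fix $k$. Let $\mathcal G$ consist of the algorithm's coins, the centers of earlier phases, and $i_1,\dots,i_{k-1}$. Consider the index in force at the start of the phase. Let $F$ be the set of items that were fresh at that time, with $i_1,\dots,i_{k-1}$ removed. Both the index and $F$ are determined by $\mathcal G$.

*Step 1: items that cannot be skipped.* We claim that every $j\in F$ with $\langle q_k,x_j\rangle<0$ is still fresh at time $k$. Indeed, for an earlier arrival $k'$ of the same phase,
$$\langle q_{k'},x_j\rangle=\langle q_k,x_j\rangle+\eta\langle x_{i_{k'}},x_j\rangle-\eta\langle x_{i_k},x_j\rangle<\eta d/4,$$
where the first step holds because the two arrivals share a center, and the second follows from $j\ne i_{k'}$ and Part 1 of Lemma 5.2. (If $j=i_k$, the last term is negative.) By (3), arrival $k'$ has weight zero to $j$.

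*Step 2: replacing the buckets by a list.* Restrict each bucket to $F$ and cut it into consecutive blocks of $\Lambda$ items, with a possibly shorter last block. For $q\in\mathcal A$, call a block *silent* if it has $\Lambda$ items and all of them satisfy $\langle q,x_j\rangle\ge0$. Let $Y(q)$ be the union of

- all silent blocks of all buckets, and
- for each pair $(B,s)$ to which $(k,v(q))$ is routed, the first $s$ blocks of $B$ that are not silent.

Set $Y(q)=\emptyset$ for $q\notin\mathcal A$. The function $Y$ is determined by $\mathcal G$.

Suppose arrival $k$ is successful, with $i_k$ revealed by $(B,s)$. By Part 2 of Lemma 6.2, $i_k\in F$. By Step 1, each earlier block of $B$ that is not silent for $q_k$ contains a fresh item. At most $s-1$ fresh items precede $i_k$, so there are at most $s-1$ such blocks. Hence $i_k\in Y(q_k)$.

*Step 3: the list is short.* Let $q\sim\gamma$ be independent of $\mathcal G$. By Part 2 of Lemma 5.2, each block is silent with probability at most $e^{-\alpha}$. We bound the size and probe cost of the current index by their sums over all indexes built, of which there are at most $2n^{\eta^2}$. Using (2),
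$$\mathbb E_{\mathcal G,\,q\sim\gamma}[|Y(q)|]\le2n^{\eta^2}\big(e^{-\alpha}n^{1+\rho}+\Lambda t\big)\le4n^{1+\eta^2}e^{-4\eta^2d}.\tag{4}$$

*Step 4: a short list misses the private item.* Given $\mathcal G$, the value $i_k$ is uniform on at least $n/2$ elements, and the current center is an independent Gaussian. Given also $i_k=j$, the vector $q_k$ has density $L_\eta(\cdot,x_j)$. Therefore
$$\begin{aligned}
\Pr[i_k\in Y(q_k)]
&\le\frac2n\sum_{j=1}^n\mathbb E_{\mathcal G,\,q\sim\gamma}\big[L_\eta(q,x_j)\,\mathbf 1[j\in Y(q)]\big]\\
&\le\frac2n\big(ne^{2\eta^2d}\big)^{1/2}\big(4n^{1+\eta^2}e^{-4\eta^2d}\big)^{1/2}\\
&=4n^{\eta^2/2}e^{-\eta^2d}\\
&\le4n^{-\eta^2},
\end{aligned}$$
where the second step follows from Cauchy–Schwarz, (1) and (4), and the last step follows from $d\ge10^4\log n$. ∎

### 6.3 Proof of Theorem 6.1

Hub items contribute at most $|H|$ to $\mathsf{alg}$. By Part 2 of Lemma 6.2, an item $j\notin H$ can receive positive weight only from an arrival $k$ with $i_k=j$ and $q_k\in\mathcal A$. The item is fresh at that time, so it must be revealed. Thus either arrival $k$ is successful or its phase contains a rebuild.

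Phases containing a rebuild hold at most $n^{\epsilon^2}\ell\le2n^{1-\eta^2}$ arrivals. By Lemmas 6.2 and 6.3,
$$\mathbb E[\mathsf{alg}]\le2n^{1-\eta^2}+2n^{1-\eta^2}+4mn^{-\eta^2}\le6n^{1-\eta^2}.$$
We have $\mathsf{opt}\ge\epsilon n$ with probability at least $1/2$. Some fixed sequence with $\mathsf{opt}\ge\epsilon n$ therefore has $\mathbb E[\mathsf{alg}]\le12n^{1-\eta^2}\le n^{1-\epsilon^2}$. ∎

## 7 Lower Bound for General Algorithms

We now allow any randomized word RAM algorithm, with unlimited time for Init. It has *memory* $S$ and *amortized time* $t\ge1$ if, after Init, it uses $S$ words and processes any $n$ arrivals in expected total time $nt$. The proofs for this section are in Appendix B.

The first theorem turns an algorithm that serves a small fraction of its arrivals into a search structure that never fails.

**Theorem 7.1.** *Let $p,\tau\in(0,1]$. Suppose an algorithm with memory $S$ and amortized time $t$ has $\mathbb E[\mathsf{alg}]\ge pn$ on every instance in $\mathbb R^d$ with $n$ items, $n$ arrivals and $\mathsf{opt}\ge\tau n/4$. Let $U$ be any $n$ items, and let $V$ be any set of at most $2^D$ possible arrivals, where $D\ge1$. Then, for some $K=O(p^{-1}D\log(nD))$, there is a deterministic data structure with the following properties.*

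- *It uses $O(K(S+t/p+nd))$ words.*
- *Its query time is $O(K(t/p+d))$.*
- *For every $v\in V$ with $\max_{u\in U}\langle u,v\rangle\ge\tau$, it returns some $u\in U$ with $\langle u,v\rangle>0$.*

**Hypothesis 7.2** (Non-uniform Strong Exponential Time Hypothesis; cf. [GGKS26]). For every $\zeta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\zeta)N})$ by a word RAM with $O(2^{(1-\zeta)N})$ words of advice depending only on $N$.

**Theorem 7.3.** *Assume Hypothesis 7.2, and fix $\Gamma,\delta\in(0,1)$. No algorithm achieves $\mathbb E[\mathsf{alg}]\ge\Gamma\cdot\mathsf{opt}-\epsilon n$ for all $n,d,\epsilon$ with memory $\mathrm{poly}(n,d,1/\epsilon)$ and amortized time $n^{1-\delta}\,\mathrm{poly}(d/\epsilon)$.*

## 8 Conclusion

For bucket algorithms, inner product matching costs $n^{1-\Theta(\epsilon^2+\epsilon\sqrt\rho)}$ probes per arrival. A read-only index saves a factor $n^{\Theta(\epsilon^2)}$, whatever its size, and preserves every competitive ratio. Buckets that react to the matching improve the saving to $n^{\Theta(\epsilon)}$.

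Three questions remain open. The first is to find the constants in these exponents. The second is whether a lower bound for general algorithms holds at constant $\epsilon$, since Theorem 7.3 uses $\epsilon=1/\mathrm{polylog}\,n$. The third is whether the optimal competitive ratio can be reached when the matching decisions must also take sublinear time.

# Appendix

**Roadmap.** Appendix A proves Lemma 5.1. Appendix B proves the results of Section 7.

## A Proof of Lemma 5.1

Put $z=4+400\alpha\beta/d$ and $r=\sqrt{z/d}$. The assumptions give
$$r^2\le0.03,\qquad r^2(\alpha+\beta)\le z/100,\qquad2r\sqrt{\alpha\beta}\le z/10.$$
All probabilities and expectations below are conditioned on $q\in Q$ and $x\in W$. Let $\mathcal E$ be the event $\langle q,x\rangle<0$. We bound two moments of $L_{-r}=L_{-r}(q,x)$.

**First moment.** Lemma 2.2 gives $\mathbb E[L_{-r}]\ge e^{-z/5}$. Outside $\mathcal E$,
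$$\log L_{-r}\le\frac{r^2d/2-0.9r^2d}{1-r^2}\le-\frac{2z}5,$$
where the first step uses $-\log(1-r^2)\le r^2/(1-r^2)$ and $q,x\in\mathcal A$. Since $z\ge4$,
$$\mathbb E[L_{-r}\mathbf 1_{\mathcal E}]\ge e^{-z/5}-e^{-2z/5}\ge\tfrac12e^{-z/5}.$$

**Second moment.** Choose $s\in(0,1)$ with $s/(1-s^2)=2r/(1-r^2)$. Then $s\le2r$, so $s^2\le0.12$. For $q,x\in\mathcal A$,
$$\log L_{-r}^2\le-\frac{2r\langle q,x\rangle}{1-r^2},\qquad\log L_{-s}\ge-\frac{2r\langle q,x\rangle}{1-r^2}-\frac{1.1s^2d}{1-s^2}.$$
The last fraction is at most $5z$. Hence
$$\mathbb E[L_{-r}^2]\le e^{5z}\,\mathbb E[L_{-s}]\le e^{5z+4r\sqrt{\alpha\beta}}\le e^{5.2z},$$
where the second step follows from Lemma 2.2.

By Cauchy–Schwarz and $z\ge4$,
$$\Pr[\mathcal E]\ge\frac{\mathbb E[L_{-r}\mathbf 1_{\mathcal E}]^2}{\mathbb E[L_{-r}^2]}\ge\tfrac14e^{-5.6z}\ge e^{-6z}=\theta.\qquad∎$$

## B Missing Proofs for General Algorithms

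### B.1 Proof of Theorem 7.1

For each $v\in V$ with $\max_u\langle u,v\rangle\ge\tau$, fix a *witness* $u$ with $\langle u,v\rangle\ge\tau$. We cover these queries in rounds. Let $R_u$ be the uncovered queries with witness $u$, and let $X=\{u:R_u\ne\emptyset\}$.

**One round.** Form a list of $n$ items with $\lfloor n/|X|\rfloor$ copies of each $u\in X$, padded by zero vectors. It has $n'\ge n/2$ copies in total. Let $\nu$ be the distribution that picks a uniform $u\in X$ and then a uniform $v\in R_u$. Give the algorithm $n$ independent arrivals from $\nu$.

To bound $\mathsf{opt}$, send each arrival to a uniform copy of its witness. At least $(1-1/e)n'$ copies are hit in expectation, so at least $n'/2$ are hit with probability at least $1/4$. On that event $\mathsf{opt}\ge\tau n/4$. Thus $\mathbb E[\mathsf{alg}]\ge pn/4$.

Weights are at most $1$, so in expectation at least $pn/4$ arrivals are assigned with positive weight. In expectation at most $pn/8$ arrivals take more than $8t/p$ steps. Hence, for some $k$, the $k$-th arrival is assigned with positive weight within $8t/p$ steps with probability at least $p/8$.

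The machine state just before that arrival, and the coins for the next $8t/p$ steps, are independent of the arrival. Fix them so that the success probability over $v\sim\nu$ is still at least $p/8$. Store them, together with the item list, as a *snapshot*. Declare the queries on which this snapshot succeeds covered.

**Number of rounds.** Let
$$\Phi=\sum_{u\in X}(1+\log|R_u|)\le(1+D)|X|.$$
If a fraction $f_u$ of $R_u$ is covered in a round, its term drops by at least $f_u$. For $f_u<1$ this follows from $-\log(1-f_u)\ge f_u$, and for $f_u=1$ the term disappears. So $\Phi$ drops by at least
$$\sum_{u\in X}f_u\ge\frac{p|X|}8\ge\frac{p\,\Phi}{8(1+D)}.$$
We have $\Phi\le(1+D)n$ initially and $\Phi\ge1$ while $X$ is nonempty. All queries are therefore covered after $K=O(p^{-1}D\log(nD))$ rounds.

**Query.** Run each snapshot on $v$ for at most $8t/p$ steps, check the inner product of the item it returns, and undo its writes. Each snapshot takes $O(S+t/p+nd)$ words and $O(t/p+d)$ time. ∎

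### B.2 Proof of Theorem 7.3

Suppose such an algorithm has memory $n^c\,\mathrm{poly}(d/\epsilon)$, with $c\ge1$. Fix $k$. For formulas on $N$ variables, let $b=\lfloor N/(2c)\rfloor$ and $n=2^b$.

Use one coordinate for each clause of width at most $k$ on the first $b$ variables, including the empty clause, and one extra coordinate. The dimension is $d=O(b^k)$.

- For $x\in\{0,1\}^b$, the item $u_x$ has entry $1/d$ at the extra coordinate and at each clause that $x$ violates.
- For a set $\psi$ of such clauses, the vector $v_\psi$ has entry $1/d$ at the extra coordinate and $-1/d$ at each clause of $\psi$.

All other entries are zero, so these vectors lie in the unit ball. The inner product $\langle u_x,v_\psi\rangle$ equals $\tau:=1/d^2$ if $x$ satisfies $\psi$, and is at most zero otherwise.

Set $\epsilon=p=\Gamma\tau/8$. If $\mathsf{opt}\ge\tau n/4$, then $\Gamma\cdot\mathsf{opt}-\epsilon n\ge pn$. Theorem 7.1 with $D=d$ therefore gives a data structure of size $n^c\,\mathrm{poly}(N)\le2^{N/2}\,\mathrm{poly}(N)$ that decides the satisfiability of every $\psi$ in time $n^{1-\delta}\,\mathrm{poly}(N)$. It depends only on $N$ and $k$, so we supply it as advice.

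Given a $k$-CNF formula, enumerate the assignments to its last $N-b$ variables and query each residual formula. The total time is
$$2^{N-b}\,n^{1-\delta}\,\mathrm{poly}(N)=2^{(1-\delta/(2c))N}\,\mathrm{poly}(N).$$
The saving $\delta/(2c)$ does not depend on $k$, which contradicts Hypothesis 7.2. ∎
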